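# Interactive Top-k Query with Tight Question Bounds under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the interactive top-k query, a system shows a user pairs of tuples from a database of $n$ tuples with $d$ attributes. It must return $s$ of the $k$ best tuples under the user's unknown linear utility function. For $d\ge3$, Wang, Xie, Wong and Wei bound the expected number of questions by $O(kd\log n)$, assuming a uniformly random user and a volume condition on the database. We show that, for every database and every known log-concave prior on the user,
$$4\log_2\frac nk+4d\log_2\frac{k}{k-s+1}+C_d\,\delta^{-(d-2)/2}$$
questions give a correct output with probability at least $1-\delta$, where $C_d$ depends only on $d$. We prove lower bounds for the uniform prior, $k\le n/4$ and $\delta\le1/4$. The sum of the first two terms is optimal up to an absolute factor and an additive $O(d\log d)$. For fixed $d$, the third term has optimal order as long as $\delta^{-(d-2)/2}\le n/(k-s+1)$. Under the original assumptions, we obtain an error-free algorithm that asks $16d\log_2\frac{n}{k-s+1}$ expected questions, plus a term depending only on $d$ and the constant in the volume condition.

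**Index Terms**—top-k query, interactive query, pairwise comparison, log-concave prior.

## 1 INTRODUCTION

A database system often has to recommend tuples to a user who cannot write down a preference but can compare two options. Suppose that Bob wants a laptop. He cannot say how much battery life is worth a kilogram of weight, but he can choose between two models. He would be content with any five of his twenty best models, provided that he is not asked too much.

Wang et al. [1] formalize this task as the *Interactive Top-k Query (ITQ)*: return $s$ of the user's top-$k$ tuples after few comparisons of database tuples. Write $g=k-s+1$, take logarithms to base 2, and let
$$\Lambda=\log\frac nk+d\log\frac kg .$$
They prove a lower bound of $\Omega(\log(n/g))$ questions. For $d=2$, they give an upper bound of $O(\log(nk/g^2))=O(\Lambda)$. For general $d$, their main guarantee [1, Theorem 5] is $O(kd\log n)$ questions in expectation.

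This guarantee has two limitations. First, it matches the lower bound only for fixed $k$ and $d$. In particular, it grows with $k$ for fixed $s$, although the task becomes easier. Second, its proof draws the user uniformly and assumes that every ranking of the database has very small probability. This volume condition (Section 5.1) fails whenever a noticeable share of users rank a large database in the same way.

We address both limitations by extending the two-dimensional bound $O(\Lambda)$ to all dimensions, at the price of an error probability $\delta$ and an additive term independent of $n$, $k$ and $s$.

**Contributions.** For $d\ge3$ and users who answer correctly, we prove the following. Here and below, $C_d$ and $a_d$ are positive constants that depend only on $d$ and may change between occurrences.

- For every database and every known log-concave prior, algorithm DESCENT asks at most $4\Lambda+C_d\delta^{-(d-2)/2}$ questions and errs with probability at most $\delta$ (Theorem 2). For $s\le k/2$, this is $4\log(n/k)$ plus a function of $d$ and $\delta$.
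- For the uniform prior, $k\le n/4$ and $\delta\le1/4$, some database requires $\Lambda/6+a_d\min\{n/g,\delta^{-(d-2)/2}\}-O(d\log d)$ expected questions (Theorem 1). Thus, no error-free logarithmic bound holds for all databases.
- Under the uniform prior and the volume condition of [1] with constant $c$, an error-free algorithm asks at most $16d\log(n/g)+C_dc$ expected questions (Theorem 3).
- For a known log-concave prior, any protocol with at most $Q$ arbitrary yes/no questions can be replaced by $O(d^2Q)+C_d\delta^{-(d-2)/2}$ comparisons, with additional error $\delta$ (Theorem 4).

These results concern the number of questions only. The constants $C_d$ are large, so the improvement over [1] is asymptotic in $n$ and $k$.

Section 2 reviews earlier work. Section 3 defines the problem and states the lower bound. Section 4 presents DESCENT, Section 5 gives two extensions, and Section 6 concludes. All proofs are in Appendix A.

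## 2 Related Work

We group earlier work into interactive queries and active learning.

Among interactive queries, [2] treats the case $s=1$ of ITQ, and [1] treats general $s$. Interactive regret minimization [3], [4] seeks a tuple of nearly maximal utility. For regret $\epsilon$, [5] uses $O(d\log^2(d/\epsilon)\log n)$ comparisons of real tuples. However, a small regret gives no bound on the rank of the output.

In active learning, [6] states an expected bound of $O(d\log n)$ comparisons for a full ranking when all realizable rankings are equally likely. Kane et al. [7] show that comparisons help to learn half-spaces under bounded precision or a margin, and that $\Omega(n)$ queries can be necessary in $\mathbb R^3$ otherwise. Hopkins et al. obtain fast algorithms for random data [8] and for arbitrary linear queries [9]. In contrast, Theorem 2 allows arbitrary real coordinates and displays only database tuples.

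We borrow several ideas. Asking the most even question is the greedy rule of [10], [11], and [1] uses a heuristic version of it. Stopping that rule early and returning the majority answer is due to Gonen et al. [12]. The guarantees in [11], [12] are multiples of the optimal error-free cost, which can be linear in $n$. Our hardest instance combines Dasgupta's example of individually separable points [11] with rapidly growing scales in the spirit of [7]. Nested random samples come from randomized incremental construction [13]. Bounding the number of cuts by the volume of a surviving set is standard (see, e.g., [14]). Our main geometric input is the floating-body estimate of Bárány and Larman [15].

## 3 Problem Definition & Properties

The input is a set $\mathcal D$ of $n\ge2$ distinct points in $(0,1]^d$, where $d\ge3$. A user is a vector $u$ in the *utility space* $\mathcal U=\{u\ge0:\sum_iu[i]=1\}$, and the utility of a point $p$ is $f_u(p)=u\cdot p$. We regard $\mathcal U$ as a convex body in $\mathbb R^m$, where $m=d-1$.

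The user is drawn from a *prior* $\mu$ that is known to the algorithm and has a log-concave density on $\mathcal U$. Examples are the uniform distribution, truncated Gaussians, and Dirichlet distributions with all parameters at least 1. We use "mass" for probability under $\mu$. A vector is *generic* if no two points tie under it. Almost every vector is generic, and we consider only generic users.

### 3.1 Problem ITQ

A *question* displays two points of $\mathcal D$ and reveals which has the higher utility. A set of $s$ points is *valid* for $u$ if it is contained in the top-$k$ set of $u$.

**Problem 1.** Given $\mathcal D$, $\mu$, integers $1\le s\le k\le n$ and $\delta\ge0$, ask as few questions as possible and return a valid set with probability at least $1-\delta$. The probability is over $u\sim\mu$ and any coins of the algorithm.

**Theorem 1.** Let $\mu$ be uniform, $s\le k\le n/4$ and $0\le\delta\le1/4$. There is a set $\mathcal D$ of size $n$ on which every algorithm with error at most $\delta$ asks, in expectation, at least
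$$\frac\Lambda6+a_d\min\Big\{\frac ng,\ \delta^{-(d-2)/2}\Big\}-O(d\log d)$$
questions. For $\delta=0$, the minimum is $n/g$.

### 3.2 Geometric Foundation

A pair $\{p,q\}$ defines the affine function $\ell(u)=u\cdot(p-q)$ on $\mathbb R^m$. We identify the pair with its *hyper-plane* $\{\ell=0\}$, which may be empty. A set $\mathcal C$ of pairs divides $\mathcal U$ into convex *cells*, on each of which all these functions have fixed nonzero signs. There are at most $N_m(|\mathcal C|)$ cells, where $N_m(x)=\sum_{i=0}^m\binom xi\le(x+1)^m$.

For a convex set $K$ of positive mass, let $\mu_K$ be $\mu$ conditioned on $K$. It is again log-concave. A vector is *$\epsilon$-deep in $K$* if every closed half-space containing it has $\mu_K$-mass at least $\epsilon$. These vectors form a bounded convex set $F_\epsilon(K)$. For an affine function $\ell$, write $\operatorname{osc}_P\ell=\sup_P\ell-\inf_P\ell$.

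**Lemma 1.** There are constants $B\ge1$ and $\gamma\in(0,1)$, depending only on $d$, such that for every such $K$ and all $\epsilon,\tau>0$:

- (a) $\mu_K(F_\epsilon(K))\ge1-B\epsilon^{2/d}$.
- (b) $\mu_K(F_{1/3}(K))\ge\gamma$.
- (c) If $F_\epsilon(K)\ne\emptyset$, every nonzero affine $\ell$ satisfies $\mu_K\{|\ell|\le\tau\operatorname{osc}_{F_\epsilon(K)}\ell\}\le4\tau/\sqrt\epsilon$.

We also use the following case of the net theorem [18]. For $0<\theta<1$, every finite multiset $X$ in $\mathbb R^d$ has a subset of size at most $C_d\theta^{-1}\log(2/\theta)$ that meets every Boolean combination of two half-spaces containing more than $\theta|X|$ elements of $X$.

Applying this to the difference vectors of a set $L\subseteq\mathcal D$ gives a *$\theta$-net of $L$*. This is a set of at most $C_d\theta^{-1}\log(2/\theta)$ pairs such that two generic vectors in the same cell disagree on at most $\theta|L|^2$ pairs of $L$.

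## 4 High Dimensional Algorithm

Algorithm DESCENT first finds the user's favorite point in a few growing random samples. The last favorite determines a shortlist that is likely to contain the top-$k$ points. The algorithm then orders the shortlist just well enough to select $s$ of them.

### 4.1 Information Maintenance & Stopping Condition

As in [1], we maintain the *utility range* $\mathcal R$, the convex set of vectors consistent with all answers. Given the answers, the user has distribution $\mu_{\mathcal R}$. The next lemma shows that the interaction may stop while many pairs are still undecided.

**Lemma 2.** Let $L\subseteq\mathcal D$ and $|L|\ge k$.

- (a) Let $v$ be generic and let $E$ be a set of at most $g^2/2$ pairs of $L$. Some $s$ points are among the top-$k$ of $L$ for every generic $u$ that agrees with $v$ on all pairs of $L$ outside $E$.
- (b) Let $0<\epsilon<1$, and let $\Delta$ be a convex set of positive mass inside one cell of an $\frac{\epsilon g^2}{2|L|^2}$-net of $L$. There is a set $S(L,\Delta)$ of $s$ points that are among the top-$k$ of $L$ for every generic $u\in F_\epsilon(\Delta)$.

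### 4.2 Point Selection

**Candidate Hyper-plane Construction.** Set
$$\beta=\frac{\delta}{11d},\qquad \epsilon=(\beta/B)^{d/2},\qquad b=\big\lceil(n/k)^{1/(2d)}\big\rceil,\qquad n^*=\lfloor\beta n/k\rfloor .$$

Suppose first that $n^*\ge1$, and let $J=2d$. Order $\mathcal D$ uniformly at random. For $0\le j\le J$, let $\mathcal D_j$ consist of the first $\min\{b^j,n^*\}$ points, and let $\mathcal D_{J+1}=\mathcal D$. Thus $|\mathcal D_0|=1$ and $|\mathcal D_J|=n^*$.

The *champion* $z_j(u)$ is the best point of $\mathcal D_j$ under $u$. A *level-$j$ region* is the convex set of vectors with given champions $z_0,\dots,z_j$. The only level-0 region is $\mathcal U$. The *shortlist* of a level-$j$ region $V$ of positive mass is
$$L(V)=\big\{p\in\mathcal D_{j+1}:\ \mu_V\{v:f_v(p)\ge f_v(z_j)\}\ge\epsilon\big\}.$$
If $n^*=0$, we instead set $J=0$ and $L(\mathcal U)=\mathcal D$.

At levels $j<J$, the candidate set $\mathcal C(V)$ consists of all pairs of $L(V)$. At level $J$, it is the net of $L(V)$ required by Lemma 2(b), or is empty if $|L(V)|<k$.

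**Hyper-plane Selection.** The *evenness* of a hyper-plane is the smaller of the $\mu_{\mathcal R}$-masses of its two sides. The hyper-plane *crosses* $\mathcal R$ if its evenness is positive. A question is *even* if its evenness is at least $1/3$, and *uneven* otherwise. Procedure LOCATE places a budget $T$ on uneven questions only.

**Algorithm 1: LOCATE($\mathcal C$)**

1. While some hyper-plane of $\mathcal C$ crosses $\mathcal R$ and this call has asked fewer than $T$ uneven questions, ask a pair of $\mathcal C$ with the largest evenness and update $\mathcal R$.
2. Return a cell of $\mathcal C$ with the largest $\mu_{\mathcal R}$-mass.

**Lemma 3.** For every $\beta\in(0,1)$, there is a budget $T\le C_d\beta^{-(d-2)/2}$ with the following property. For every $\mathcal C$ and every initial range $\mathcal R$ of positive mass, LOCATE returns the cell containing $u\sim\mu_{\mathcal R}$ with probability at least $1-\beta$.

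Intuitively, an uneven question is asked only when a single cell holds a $\gamma$ share of the remaining mass. Each such cell has a fixed chance of being the user's, so few of them are examined.

### 4.3 Algorithm

**Algorithm 2: DESCENT**

1. Set $\mathcal R\leftarrow\mathcal U$ and $V\leftarrow\mathcal U$.
2. For $j=0,\dots,J-1$:
   - Call LOCATE($\mathcal C(V)$), and let $z$ be the best point of $L(V)$ in the returned cell.
   - Set $V\leftarrow\{v\in V:z_{j+1}(v)=z\}$.
3. Set $\Delta\leftarrow V\cap{}$LOCATE($\mathcal C(V)$), and return $S(L(V),\Delta)$.

The range $\mathcal R$ is kept from one call to the next. Nets and ties are chosen by fixed rules. If a step is undefined, or the bound in Theorem 2 is about to be exceeded, the algorithm returns arbitrary points.

**Analysis.** Each even question multiplies $\mu(\mathcal R)$ by at most $2/3$. Hence, it suffices to show that a set of large mass survives all calls.

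Let $V_j(u)$ be the level-$j$ region of $u$. Let $\Delta(u)$ be the intersection of $V_J(u)$ with the cell of $\mathcal C(V_J(u))$ containing $u$. The *class* of $u$ consists of the generic vectors in $V_J(u)$ that agree with $u$ on every pair in $\mathcal C(V_0(u)),\dots,\mathcal C(V_J(u))$.

Counting cells separately in each call would put a factor $d$ in front of $\log(n/k)$. We avoid it by one packing argument that covers all calls together.

**Lemma 4.** With probability at least $1-(3J+6)\beta$ over the order and $u$, all of the following hold.

- (i) The vector $u$ is $\epsilon$-deep in each of $V_0(u),\dots,V_J(u)$ and $\Delta(u)$.
- (ii) The shortlist $L(V_J(u))$ contains the top-$k$ points of $u$.
- (iii) The class of $u$ has mass at least $2^{-H}$, where $H=2\log\frac nk+2.2\,d\log\frac kg+C_d\log\frac1\delta$.

**Theorem 2.** Let $d\ge3$ and $0<\delta\le1/2$. For every $\mathcal D$, every known log-concave prior and all $1\le s\le k\le n$, DESCENT has error at most $\delta$ and never asks more than
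$$4\log\frac nk+4d\log\frac k{k-s+1}+C_d\,\delta^{-(d-2)/2}$$
questions. The same holds for some fixed order of $\mathcal D$, so the algorithm can be made deterministic.

**Corollary 1.** Let $\mu$ be uniform, $k\le n/4$ and $(g/n)^{2/(d-2)}\le\delta\le1/4$. For fixed $d$, the optimal number of questions on the worst database is $\Theta(\log\frac ng+\delta^{-(d-2)/2})$, up to an additive constant, uniformly in $k$, $s$ and $\delta$.

## 5 Extensions

### 5.1 Error-Free Output

Let $\eta=\binom n2$. Call $\mathcal D$ *$c$-fine* if every cell formed by all $\eta$ pairs has uniform mass at most $c/N_m(\eta)$. This is the condition used in the proof of [1, Theorem 5], which states the bound $O(ckd\log n)$. Note that $c\ge1$.

Let $j^*=\lceil2\log n\rceil$. For $j<j^*$, let $\mathcal C_j$ be the union of fixed $2^{-i}$-nets of $\mathcal D$ over $1\le i\le j$. Let $\mathcal C_{j^*}$ contain all pairs.

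Algorithm CERTIFY runs in stages $j=1,\dots,j^*$. In stage $j$, it asks even questions from $\mathcal C_j$ until none is left. After the last stage, it asks arbitrary crossing pairs. As soon as at most $g^2/2$ pairs cross $\mathcal R$, it stops and outputs the points given by Lemma 2(a).

**Theorem 3.** CERTIFY returns a valid set for every generic user. If $\mu$ is uniform and $\mathcal D$ is $c$-fine, it asks at most $16d\log\frac{n}{k-s+1}+C_dc$ questions in expectation.

**Corollary 2.** Fix $d$ and a constant $c$ that is sufficiently large in terms of $d$. For the uniform prior and $c$-fine databases, the bound of Theorem 3 is optimal up to multiplicative and additive constants for all $s\le k\le n/4$.

### 5.2 Instance-Dependent Bound

Some databases and priors need far fewer than $\Lambda$ questions. The next theorem compares pairwise questions with unrestricted ones on each instance.

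**Theorem 4.** Let $\mu$ be a known log-concave prior and $0<\delta\le1/2$. Suppose that an instance of ITQ can be solved with error $\delta_0$ by at most $Q$ arbitrary yes/no questions about $u$. Then it can be solved with error at most $\delta_0+\delta$ by at most $O(d^2Q)+C_d\delta^{-(d-2)/2}$ comparisons of points of $\mathcal D$.

## 6 CONCLUSION

For a known log-concave prior and error $\delta$, ITQ can be solved on every database with $O(\log\frac nk+d\log\frac k{k-s+1})$ questions plus a term depending only on $d$ and $\delta$. Theorem 1 shows that both parts are needed for the uniform prior when $k\le n/4$ and $\delta\le1/4$. The best dependence of the additive term on $d$ remains open, as do the corresponding bounds for unknown priors and for users who make mistakes.

## APPENDIX A: PROOFS

**Proof of Theorem 1:** Every affine function on $\mathcal U$ has the form $u\mapsto u\cdot p$. A common positive scaling and a common additive constant move finitely many such points into $(0,1]^d$ without changing any comparison. We may therefore specify points by affine functions. A *top filler* is a function above all non-fillers on $\mathcal U$, and a *bottom filler* is a function below them. Each construction is padded to $n$ points with distinct bottom fillers.

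Suppose that each set of $s$ points is valid with probability at most $\rho<1/4$, and let $t=\lfloor\log\frac1{4\rho}\rfloor$. For fixed coins, at most $2^t$ outputs are reached within $t$ questions. The algorithm thus succeeds within $t$ questions with probability at most $1/4$. Since $\delta\le1/4$, it asks more than $t$ questions with probability at least $1/2$. Its expected cost is at least
$$\tfrac12\log\tfrac1{4\rho}.\tag{1}$$
This bound is trivially true for $\rho\ge1/4$ as well.

*Construction 1.* Let $n'=\lceil n/2\rceil$ and $W=n'-k+1\ge n/4$. For $1\le i\le n'$, let $t_i=(i-k/2)/W$ and take the function $2t_iu[1]-t_i^2$. Points are ranked by the distance of $t_i$ from $u[1]$. For $u[1]\in(\frac{i-1}W,\frac iW)$, the top-$k$ set is therefore $\{i,\dots,i+k-1\}$.

A set of $s$ indices lies in at most $g$ such windows, and the density of $u[1]$ is at most $m$. So $\rho=4mg/n$ is admissible, and (1) gives $\frac12\log\frac ng-O(\log d)$.

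*Construction 2.* Let $w=\lfloor k/m\rfloor$. Take the functions $\pm(u[j]-\frac i{w+1})$ for $1\le j\le m$ and $1\le i\le w$, together with $k-mw$ top fillers. These are at most $2k$ points. The top-$k$ set consists of the top fillers and the positive member of each opposite pair.

If $u$ and $v$ share a valid set, at most $g-1$ top-$k$ points of $u$ are not top-$k$ for $v$. Hence at most $g-1$ thresholds lie between $u[j]$ and $v[j]$, and $|u[j]-v[j]|\le g/(w+1)\le mg/k$ for every $j\le m$. The density of $(u[1],\dots,u[m])$ is $m!$, so $\rho=m!\,(mg/k)^m$ is admissible. Now (1) gives $\frac m2\log\frac kg-O(d\log d)$.

*Construction 3.* Choose affine coordinates $(y,x)\in\mathbb R^{d-2}\times\mathbb R$, depending only on $d$, in which $\mathcal U$ contains $[0,1]^{d-2}\times[-1,d]$. For an integer $q\ge1$, divide $[0,1]^{d-2}$ into $N=q^{d-2}$ equal cubes with centers $o_1,\dots,o_N$. Define the affine functions $\ell_0=0$ and $\ell_i=|y|^2-x-|y-o_i|^2$, and the compact sets
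$$G_0=\{y\in[0,1]^{d-2},\ 1\le x-|y|^2\le2\},$$
$$G_i=\Big\{|y-o_i|\le\tfrac1{4q},\ \tfrac1{8q^2}\le|y|^2-x\le\tfrac1{4q^2}\Big\}.$$
For $j\ge1$, the function $\ell_j$ is positive on $G_j$ and negative on $G_0$. It is also negative on every other $G_i$, where $|y-o_j|\ge\frac3{4q}$. For some $a>0$ depending only on $d$, we have $\mu(G_0)\ge a$ and $\mu(G_i)\ge aq^{-d}$.

Let $\lambda_0=1$. By compactness, we can choose $\lambda_1,\lambda_2,\ldots>0$ in turn so that $\lambda_j|\ell_j|\ge1+\max_{i<j}\lambda_i|\ell_i|$ on $G=\bigcup_iG_i$. Let *group* $j$ consist of the $g$ functions $\lambda_j\ell_j+t/g$ for $t=0,\dots,g-1$. Add $s-1$ top fillers, for a total of $k+Ng$ points.

On $G$, a comparison between groups $i<j$ is won by group $j$ exactly on $G_j$. All other comparisons have fixed answers if the fillers are constant functions. Consequently, each question distinguishes at most one $G_j$ from $G_0$. Moreover, the top-$k$ set on $G_j$ consists of the top fillers and group $j$. A valid set must include a non-filler, so each output is valid on at most one of $G_0,\dots,G_N$.

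Fix the coins, and suppose that the users in $G_0$ are asked $X$ questions. At least $N-X$ other sets $G_j$ receive the same output as $G_0$. The error is therefore at least $(N-X)aq^{-d}$. Take
$$q=\Big\lfloor\min\big\{(n/2g)^{1/(d-2)},\ (a/2\delta)^{1/2}\big\}\Big\rfloor .$$
If $q\ge1$, then $k+Ng\le n$ and $\delta\le\frac N2aq^{-d}$. Averaging over the coins gives $\mathbb EX\ge N/2$, so the expected cost is at least $aN/2$. If $q=0$, then $\min\{n/g,\delta^{-(d-2)/2}\}\le C_d$. In both cases, some database has expected cost at least $a_d\min\{n/g,\delta^{-(d-2)/2}\}-1$.

The largest of the three bounds is at least their average. Since $\log\frac ng+m\log\frac kg=\Lambda$, the theorem follows. □

**Proof of Lemma 1:** We use three published facts.

- (F1) For the uniform probability measure on any convex body in $\mathbb R^m$, the union of the half-spaces of measure at most $x$ has measure at most $C_dx^{2/(m+1)}$ [15].
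- (F2) The one-dimensional marginals of a log-concave density are log-concave, and so are their tail functions. Every half-space containing the centroid has measure at least $1/e$. A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ [16].
- (F3) A log-concave density on $\mathbb R^m$ is everywhere at most $e^m$ times its value at the centroid [17].

(a) Let $\varphi$ be the density of $\mu_K$ and $\varphi^*=\sup\varphi$. For $t>0$, let $\nu_t$ be uniform on the convex set $X_t=\{\varphi>e^{-t}\varphi^*\}$, and let $w(t)=e^{-t}\varphi^*\operatorname{vol}(X_t)$. Then
$$\mu_K=\int_0^\infty w(t)\nu_t\,dt\qquad\text{and}\qquad\mu_K\ge w(t)\nu_t .$$
In particular, $w\le1$. For $x_0\in X_1$ and $t\ge1$, log-concavity gives $x_0+(X_t-x_0)/t\subseteq X_2$. Hence $w(t)\le t^me^{2-t}$ for $t\ge1$.

A vector that is not $\epsilon$-deep lies in a half-space of $\nu_t$-measure less than $\epsilon/w(t)$. By (F1), such vectors have $\mu_K$-mass at most $C_d\epsilon^{2/d}\int_0^\infty w(t)^{1-2/d}dt$. As $d\ge3$, the integral is bounded in terms of $d$.

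(b) Let $\epsilon_0=(2B)^{-d/2}$ and $F=F_{\epsilon_0}(K)$, so that $\mu_K(F)\ge1/2$. The depth function $x\mapsto\inf_{y\ne0}\mu_K\{v:y\cdot v\ge y\cdot x\}$ is an infimum of log-concave functions by (F2), and hence is log-concave. It is at least $1/e$ at the centroid $o$.

Choose $\lambda\in(0,1)$ with $\epsilon_0^\lambda/e\ge1/3$. Then $(1-\lambda)o+\lambda F\subseteq F_{1/3}(K)$. By (F3), this set has $\mu_K$-mass at least
$$\lambda^m\int_F\varphi(o)^{1-\lambda}\varphi(x)^\lambda\,dx\ge\lambda^me^{-m}/2=:\gamma .$$

(c) The claim is trivial for constant $\ell$. Otherwise, let $\sigma$ be the standard deviation of $\ell$ under $\mu_K$. Chebyshev's inequality shows that $|\ell(u)-\mathbb E\ell|\le\sigma/\sqrt\epsilon$ for every $\epsilon$-deep $u$. The oscillation is thus at most $2\sigma/\sqrt\epsilon$. Since the density of $\ell$ is at most $1/\sigma$, the claim follows. □

**Proof of Lemma 2:** (a) List $L$ as $p_1,p_2,\dots$ in decreasing utility under $v$. Let $x_i$ count the pairs $\{p_i,p_j\}\in E$ with $j>i$. The rank of $p_i$ in $L$ under $u$ is at most $i+x_i$.

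Call an index $i\le k$ bad if $x_i\ge k-i+1$. If $g$ indices were bad, then $|E|\ge1+\dots+g>g^2/2$. So at least $k-g+1=s$ indices $i\le k$ are not bad, and their points have rank at most $k$.

(b) Fix a generic $v\in\Delta$. Every generic vector in $\Delta$ disagrees with $v$ on at most $\epsilon g^2/2$ pairs of $L$. Let $E$ contain the pairs on which a vector drawn from $\mu_\Delta$ disagrees with $v$ with probability at least $\epsilon$. Then $|E|\le g^2/2$. For any other pair, the disagreeing side has $\mu_\Delta$-mass less than $\epsilon$ and contains no $\epsilon$-deep vector. Now apply (a). □

**Proof of Lemma 3:** Let $\kappa=(d-2)/2$. Consider the run without a budget, of which the actual run is a prefix.

A *phase* starts at any uneven question that does not belong to an earlier phase. At that moment, all hyper-planes in $\mathcal C$ have evenness less than $1/3$. So $F_{1/3}(\mathcal R)$ lies on the heavier side of each of them. By Lemma 1(b), one cell $\Delta$ has $\mu_{\mathcal R}(\Delta)\ge\gamma$.

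The phase ends with the first answer that excludes $\Delta$. If $u\in\Delta$, it lasts to the end of the run, and we call it *final*. Given the history at its start, a phase is final with probability at least $\gamma$. Thus an $i$-th phase occurs with probability at most $(1-\gamma)^{i-1}$.

Fix the history at the start of a phase. Let $y_t=1-\mu_{\mathcal R}(\Delta)$ after $t$ answers of the phase that all agree with $\Delta$, with $y_t=0$ once this run has ended. The sequence is deterministic and non-increasing.

Let $x$ be the largest evenness at time $t$. If $x<\gamma$, then $\Delta$ lies on the heavier side of every hyper-plane. Every vector of $\mathcal R\setminus\Delta$ then lies in a closed half-space of $\mu_{\mathcal R}$-mass at most $x$. Lemma 1(a), with $\epsilon\downarrow x$, gives $y_t\le Bx^{2/d}$. In either case, $x\ge\gamma(y_t/B)^{d/2}$.

The next answer removes at least an $x$ share of the mass, so $1-y_{t+1}\ge(1-y_t)/(1-x)\ge1-y_t+\gamma x$. With $a=\gamma^2B^{-d/2}$, we obtain $y_{t+1}\le y_t(1-ay_t^\kappa)$. Hence $y_{t+1}^{-\kappa}\ge y_t^{-\kappa}+a\kappa$ as long as the terms are positive. Since also $y_0\le1$,
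$$y_{\lfloor t\rfloor}\le C_d\,t^{-1/\kappa}\quad\text{for all real }t>0.\tag{2}$$

If a non-final phase has more than $t$ questions, its first $\lfloor t\rfloor$ answers agree with $\Delta$ although $u\notin\Delta$. This has conditional probability at most $y_{\lfloor t\rfloor}$. So the probability that, for some $i$, the $i$-th phase is non-final and longer than $T/(4i^2)$ is at most
$$\sum_{i\ge1}(1-\gamma)^{i-1}C_d(4i^2/T)^{1/\kappa}\le C_dT^{-1/\kappa}.$$
Choose $T\le C_d\beta^{-\kappa}$ so that this is at most $\beta$ and the right side of (2) is less than $1/2$ at $t=T/2$.

Outside this event, the non-final phases contain fewer than $T/2$ questions in total. Every uneven question belongs to a phase. So if the budget is exhausted, the final phase has already had at least $T/2$ questions. By (2), the user's cell then holds more than half of the remaining mass and is returned. If instead the run stops because no hyper-plane crosses $\mathcal R$, one cell holds all the mass and is almost surely the user's. □

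**Proof of Lemma 4:** Write $V_j=V_j(u)$, $A=b/(\epsilon\beta)$ and $A'=2k/(\epsilon\beta^2)$.

*Depth.* For a fixed order, the regions of each level partition $\mathcal U$ into convex sets, up to a null set. So do the sets $\Delta(u)$. By Lemma 1(a), statement (i) fails with probability at most $(J+2)\beta$. If $J>0$ and (i) holds, the definition of depth gives
$$\{p\in\mathcal D_{j+1}:f_u(p)\ge f_u(z_j(u))\}\subseteq L(V_j)\qquad(0\le j\le J).\tag{3}$$

*Shortlists.* Consider the condition that $|L(V_j)|\le A$ for $j<J$, that $|L(V_J)|\le A'$, and that, if $J>0$, the sample $\mathcal D_J$ has no top-$k$ point of $u$. For $J=0$, it holds because $n<k/\beta$.

Let $J>0$. For fixed $u$, the expected rank of $z_j(u)$ in $\mathcal D_{j+1}$ is
$$\frac{|\mathcal D_{j+1}|+1}{|\mathcal D_j|+1}\le\frac{|\mathcal D_{j+1}|}{|\mathcal D_j|}.$$
This is at most $b$ for $j<J$ and at most $2k/\beta$ for $j=J$. For a fixed order and a level-$j$ region $V$, the quantity $\epsilon|L(V)|$ is at most the $\mu_V$-average of that rank. By Markov's inequality, each size bound fails with probability at most $\beta$. The sample $\mathcal D_J$ contains a top-$k$ point with probability at most $kn^*/n\le\beta$.

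The shortlist condition therefore fails with probability at most $(J+2)\beta$. Together with (3), it implies (ii), which is trivial for $J=0$.

*Margins.* Under the shortlist condition, each $\mathcal C(V_j)$ has size at most
$$r=\max\big\{A^2,\ C_d\big(A'^2/(\epsilon g^2)\big)^{1.1}\big\}.$$
Let $\tau=\beta\sqrt\epsilon/(4r)$. The margin condition is
$$|\ell(u)|>\tau\operatorname{osc}_{F_\epsilon(V_j)}\ell\quad\text{for all }j\le J\text{ and all }\ell\text{ from }\mathcal C(V_j).\tag{4}$$
Condition on the order and on a region $V_j$ with $|\mathcal C(V_j)|\le r$. By Lemma 1(c) and a union bound, (4) fails at level $j$ with probability at most $\beta$.

Call $u$ *good* for an order if (i), the shortlist condition and (4) all hold. We have shown that $u$ is good with probability at least $1-(3J+5)\beta$.

*Packing.* Fix the order. For good $u$ and $j<J$, (3) shows that $z_{j+1}(u)$ is one of at most $A$ points determined by $V_j$. So good vectors occupy at most $A^J$ level-$J$ regions.

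Fix one such region. It determines $V_0,\dots,V_J$, and its good vectors lie in the bounded convex set $P=\bigcap_jF_\epsilon(V_j)$. Let $u$ and $v$ be two of these vectors in different classes. Some $\ell$ from some $\mathcal C(V_j)$ has opposite signs at $u$ and $v$. By (4), $|\ell(u)-\ell(v)|>\tau\operatorname{osc}_P\ell$, so $u-v\notin\tau(P-P)$.

It follows that $u+\tau P$ and $v+\tau P$ are disjoint. Both lie in $P+\tau P=(1+\tau)P$. Comparing volumes in the affine hull of this set shows that at most $(1+1/\tau)^m$ classes in the region contain a good vector.

In total, at most $N=A^J(1+1/\tau)^m$ classes contain a good vector. Those of mass less than $\beta/N$ have total mass at most $\beta$. Finally,
$$\log(N/\beta)\le(J+2m)\log b+2.2\,m\log\tfrac kg+C_d\log\tfrac1\delta .$$
Since $J+2m\le4d$ and $\log b\le1+\frac1{2d}\log\frac nk$, this is at most $H$. Hence (iii) costs at most a further $\beta$ in probability. □

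**Proof of Theorem 2:** First ignore the cap on the total number of questions. Given the order and the answers so far, the user has distribution $\mu_{\mathcal R}$. By Lemma 3, each of the at most $J+1$ calls returns a wrong cell with probability at most $\beta$. So, except with probability $(4J+7)\beta\le\delta$, all calls are correct and the conclusions of Lemma 4 hold. Assume this event.

By (3) and induction on $j$, the algorithm finds the true champions and regions. It therefore ends with $V=V_J(u)$ and $\Delta=\Delta(u)$. By Lemma 4(ii), the top-$k$ points of $L(V)$ are those of $\mathcal D$. By Lemmas 4(i) and 2(b), the output is valid.

Every question came from some $\mathcal C(V_j(u))$, so the final range contains the class of $u$. Each even question multiplies the mass of the range by at most $2/3$. By Lemma 4(iii), there are at most
$$H/\log(3/2)\le1.71H\le4\Lambda+C_d\log(1/\delta)$$
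even questions. There are at most $(J+1)T\le C_d\delta^{-(d-2)/2}$ uneven ones. As $d\ge3$, the latter bound absorbs $C_d\log(1/\delta)$. Thus the cap is not exceeded on this event.

Finally, some fixed order has error no larger than the average over orders. □

**Proof of Corollary 1:** The condition on $\delta$ says that $\delta^{-(d-2)/2}\le n/g$. Also, $\log\frac ng\le\Lambda\le d\log\frac ng$. Apply Theorems 1 and 2. □

**Proof of Theorem 3:** All generic vectors in $\mathcal R$ agree on every pair that does not cross $\mathcal R$. Correctness thus follows from Lemma 2(a) with $L=\mathcal D$. To bound the cost, consider the run that ignores the stopping condition. Note that $|\mathcal C_j|\le C_dj2^j$ and $2^j\le2n^2$ for $j\le j^*$.

*Cells are small.* A bounded convex set is covered by a dilate, of ratio depending only on $m$, of a largest simplex in its closure. So each cell of $\mathcal C_j$ contains a simplex with generic vertices and at least an $a_d$ share of its volume.

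A hyper-plane crossing this simplex separates its first vertex from another vertex. By the net property, there are at most $m2^{-j}n^2$ such pairs. Up to a null set, the simplex is therefore covered by $((m+2)2^{-j}n^2)^m$ cells of the full arrangement. Since $\mathcal D$ is $c$-fine and $N_m(\eta)\ge(n^2/4m)^m$, each cell of $\mathcal C_j$ has mass at most $C_dc\,2^{-jm}$.

*Few pairs cross.* At the end of stage $j$, no pair of $\mathcal C_j$ is even. By Lemma 1(b), one cell holds a $\gamma$ share of $\mathcal R$. Hence $\mu(\mathcal R)\le C_dc\,2^{-jm}$.

Any two possible ranges at the end of stage $j$ are separated by a hyper-plane of $\mathcal C_j$. If a fixed hyper-plane $h$ crosses both, their interiors meet $h$ in different cells of the arrangement induced on $h$. So $h$ crosses at most $(|\mathcal C_j|+1)^{m-1}$ of these ranges. The expected number of crossing pairs is thus at most
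$$C_dc\,n^2(|\mathcal C_j|+1)^{m-1}2^{-jm}.\tag{5}$$

For $j=j^*$, we have $|\mathcal C_j|+1\le n^2\le2^j$, so (5) is at most $C_dc$. This bounds the expected number of questions after the last stage. For any $j\le j^*$, Markov's inequality and (5) show that the stopping condition is still unmet after stage $j$ with probability at most $C_dc\,(n/g)^22^{-j/2}$.

*Stages are short.* For any $j\ge1$, there are at most $C_d4^{jm}$ possible ranges at the end of stage $\min\{j,j^*\}$. A range reached after more than $4dj$ even questions has mass at most $(2/3)^{4dj}\le4^{-dj}$. Such ranges have total mass at most $C_d4^{-j}$.

Let $X$ count the questions that the actual run asks within stages. The last two estimates give
$$\Pr[X>4dj]\le C_dc\,(n/g)^22^{-j/2}\qquad\text{for all }j\ge1 .$$
Therefore $\mathbb EX\le4d\sum_{j\ge0}\Pr[X>4dj]\le16d\log(n/g)+C_dc$. □

**Proof of Corollary 2:** It suffices to make Construction 1 in the proof of Theorem 1 a $C_d$-fine set. This is automatic for $n<2d$. Otherwise, let $w=\lfloor n/(2d)\rfloor$.

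Among the $\lfloor n/2\rfloor$ bottom fillers, include the $dw$ functions $u[j]-i/w^2$ and $i/w$, for $1\le j\le m$ and $0\le i<w$, all lowered by one large constant. Their hyper-planes include $u[j]=t/w^2$ for every integer $0\le t<w^2$. Each cell then has mass at most $m!\,w^{-2m}\le C_d/N_m(\eta)$. The bound (1) holds for arbitrary yes/no questions, so it is unaffected by the choice of fillers. □

**Proof of Theorem 4:** Fixing the coins of the given protocol yields a family $\mathcal A$ of at most $M=2^Q$ sets of size $s$, one of which is valid with probability at least $1-\delta_0$. In this proof, let $\beta=\delta/4$, $\epsilon=(\beta/B)^{d/2}$ and $\theta=\epsilon/(4M)$.

*Candidates.* For distinct $S,S'\in\mathcal A$, apply the net theorem with parameter $\theta$ to the point set $S\setminus S'$. Call the selected points *pivots*, and add two dummy pivots of utilities $\pm\infty$. The set $Z$ of pivots has size at most $C_dM^4/\epsilon^2$.

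For $S\in\mathcal A$ and $z\in Z$, let $E_{S,z}$ be the set of users for whom every point of $S$ is at least as good as $z$. For a dummy pivot, this set is $\mathcal U$ or empty. For a real pivot, it is an intersection of half-spaces, which we approximate as follows.

Let $\xi=(\beta/(BM|Z|))^{d/2}$ and start with $E'=\mathcal U$. While some defining half-space of $E_{S,z}$ removes mass at least $\xi$ from $E'$, intersect $E'$ with it. This takes at most $1/\xi$ steps. If the final set has mass $w>0$, Lemma 1(a) gives
$$\mu(E'\setminus E_{S,z})\le wB(\xi/w)^{2/d}\le\beta/(M|Z|).$$
Call a generic vector *regular* if it lies in none of these differences. Irregular vectors have mass at most $\beta$.

Let $\mathcal C$ contain all the chosen hyper-planes and all pairs of real pivots. Then $\log(|\mathcal C|+1)\le O(dQ)+C_d\log(1/\delta)$.

*Output of a cell.* Let $\Delta$ be a cell of $\mathcal C$ containing a regular vector $v$. All regular vectors in $\Delta$ order the pivots alike and belong to the same sets $E_{S,z}$. Let $z$ be the highest pivot for which $\mathcal A'=\{S\in\mathcal A:v\in E_{S,z}\}$ is nonempty. Let $z'$ be the next higher pivot, and let $I=\bigcap\mathcal A'$.

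Suppose that $u\in\Delta$ is regular and $\epsilon$-deep in $\Delta$, and that $\mathcal A$ contains a set valid for $u$. The member of $\mathcal A$ with the largest minimum utility is then valid, belongs to $\mathcal A'$, and has a point below $z'$. So all points of $I$, and all points at least as good as $z'$, are top-$k$ for $u$. If $|\mathcal A'|=1$, we output $I$.

Otherwise, choose $S_1,S_2\in\mathcal A'$ maximizing $t=|S_1\setminus S_2|\ge1$, and let $Y=(S_1\cup S_2)\setminus(I\cup\{z\})$. The set $Y$ is covered by at most $2M$ sets $S_i\setminus S'$ with $S'\in\mathcal A'$, each of size at most $t$. Every point of $Y$ is above $z$ under $v$.

For any generic $u'\in\Delta$, no pivot is both above $z$ under $v$ and below $z'$ under $u'$. By the choice of pivots, at most $2M\theta t=\epsilon t/2$ points of $Y$ are below $z'$ under $u'$. Hence at most $\lfloor t/2\rfloor\le t-1$ points of $Y$ are below $z'$ with $\mu_\Delta$-probability at least $\epsilon$.

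Delete these points and $z$ from $S_1\cup S_2$, which has size $s+t$, and output any $s$ of the remaining points. Since $u$ is $\epsilon$-deep, each of them lies in $I$ or is at least as good as $z'$ under $u$. The output is therefore valid, and it depends only on $\Delta$.

*Cost.* Call LOCATE($\mathcal C$) once and return the output of the cell found. Let $N=(|\mathcal C|+1)^m$. Except with probability $\beta$, the user's cell has mass at least $\beta/N$. In that case, at most $\log_{3/2}(N/\beta)+T\le O(d^2Q)+C_d\delta^{-(d-2)/2}$ questions are asked, and we cap the run at this number.

A wrong cell, a small cell, an irregular user and a user who is not $\epsilon$-deep in their own cell each have probability at most $\beta$. The total error is at most $\delta_0+4\beta=\delta_0+\delta$. □
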